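\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Lin}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Decay Rates under Modulated Coupling]{On Optimal Decay Rates for Strings with a Time-Varying Power-Preserving Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a string attached to a heat equation or to a damped oscillator through a power-preserving coupling whose gain is a prescribed function of time. For the wave--heat system no bounded gain improves the known energy decay rate $t^{-4}$ for classical initial data. For the oscillator (an acoustic boundary condition) we construct a smooth bounded gain which improves the rate from $t^{-1}$ to $t^{-2}$, and we show that no locally bounded gain does better. Both results follow from a lower bound and a construction for impedance passive regular linear systems.
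\end{abstract}

\maketitle

\section{Introduction}

This paper asks how far the polynomial decay rates obtained by Paunonen in~\cite{Pau} can be improved if the component systems are kept as they are, but the strength $\sigma(t)\in\R$ of their coupling may vary in time. The two models are the wave--heat system
\begin{subequations}\label{eq:WH}
\begin{align}
\rho(\xi)v_{tt}(\xi,t)&=(T(\xi)v_\xi(\xi,t))_\xi,\qquad -1<\xi<0,\\
w_t(\xi,t)&=w_{\xi\xi}(\xi,t),\qquad 0<\xi<1,\\
v_\xi(-1,t)&=0,\qquad w(1,t)=0,\\
v_t(0,t)&=\sigma(t)w(0,t),\qquad w_\xi(0,t)=\sigma(t)T(0)v_\xi(0,t)
\end{align}
\end{subequations}
and the string with an acoustic boundary condition
\begin{subequations}\label{eq:ABC}
\begin{align}
\rho(\xi)v_{tt}(\xi,t)&=(T(\xi)v_\xi(\xi,t))_\xi,\qquad 0<\xi<1,\\
m\delta_{tt}(t)&=-d\delta_t(t)-k\delta(t)-\beta\sigma(t)v_t(1,t),\\
v_\xi(1,t)&=\sigma(t)\delta_t(t),\qquad v_t(0,t)=0.
\end{align}
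\end{subequations}
Here $\rho$ and $T$ are positive $C^1$ functions on the closed interval and $m,d,k,\beta>0$. For $\sigma\equiv1$ it is proved in~\cite{Pau} that the energy of a classical solution is $o(t^{-4})$ for~\eqref{eq:WH} and $o(t^{-1})$ for~\eqref{eq:ABC}.

In both models an undamped system with input $u$ and output $y$ is joined to a stable passive system, the \emph{load}, by
\begin{equation}\label{eq:PPI}
u(t)=\sigma(t)y_c(t),\qquad u_c(t)=-\sigma(t)y(t).
\end{equation}
The choices $\sigma\equiv\pm1$ are the two interconnections admitted in~\cite{Pau}. Every other \emph{gain} $\sigma$ preserves power as well, so the coupling neither supplies nor removes energy. The gain is fixed in advance and does not depend on the state.

The abstract result of~\cite{Pau} gives the rate $t^{-1/\alpha}$ for the norm of the state when the transfer function of the load satisfies $\re P_c(is)\asymp(1+|s|)^{-\alpha}$. For a string attached to such a load (exponentially stable and without feedthrough) we prove the following.
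\begin{itemize}
\item[1.] If $\alpha<1$, no bounded measurable gain gives a better rate than $t^{-1/\alpha}$.
\item[2.] If $\alpha>1$, a smooth gain with values in $[-1,1]$ gives the rate $t^{-1}$, however large $\alpha$ is. No bounded measurable gain gives a better rate.
\item[3.] If $\alpha=1$, a bounded gain can improve $t^{-1}$ by at most a factor $\log t$. We do not know whether this factor can be gained.
\end{itemize}
The optimal exponent is thus $\max\{1,1/\alpha\}$. The system~\eqref{eq:WH} has $\alpha=1/2$, and its energy decay rate remains $t^{-4}$. The system~\eqref{eq:ABC} has $\alpha=2$ at high frequencies, and its optimal energy decay rate becomes $t^{-2}$.

For constant couplings the sharp rate for the wave--heat system with constant coefficients is due to Zhang and Zuazua~\cite{ZZ}, see also~\cite{BPS}. Optimal rates for strings with dynamic and acoustic boundary conditions were found by Wehbe~\cite{Weh} and by Abbas and Nicaise~\cite{AN}, and the abstract theory is developed in~\cite{Pau19,NPS}. These works rely on eigenvalues or resolvent estimates, neither of which is available for a general gain. Time-dependent \emph{damping} is studied in~\cite{HST} and in~\cite{GGH}, where pulsating damping is shown to outperform constant damping.

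The closest ideas come from elsewhere. In finite dimensions, noise or rotation can distribute the available dissipation over all directions, and the trace is the obstruction to doing more~\cite{ACW,CDI}. In electromagnetics, time modulation is used to circumvent the Bode--Fano limit on broadband absorption~\cite{HM}. Our lower bound is a trace obstruction of this kind, proved with the Bessel inequality argument of Li and Yau~\cite{LY}. Our construction rests on the classical observation that random modulation broadens an absorption line~\cite{Kub}. The main work is to find a single gain that serves all initial states, with no logarithmic loss and no loss in the exponent.

Section~\ref{sec:Abs} introduces the abstract setting. The lower bound is proved in Section~\ref{sec:Low} and the gain is constructed in Section~\ref{sec:Con}. Sections~\ref{sec:WH} and~\ref{sec:ABC} apply these results to~\eqref{eq:WH} and~\eqref{eq:ABC}.

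We write $\Lin(X,Y)$ for the bounded operators from $X$ to $Y$, $R(\lambda,A)=(\lambda-A)^{-1}$ and $\re Q=\frac12(Q+Q^*)$. Domains carry their graph norms, and $\hat f(s)=\int e^{-ist}f(t)\,dt$. The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The positive constant $c$ may change from line to line, whereas $c_1,c_2,\dots$ are fixed.

\section{Abstract Systems with a Modulated Coupling}\label{sec:Abs}

Let $\Sigma=(A,B,C_\Lambda,D)$ and $\Sigma_c=(A_c,B_c,C_{c\Lambda},D_c)$ be regular linear systems~\cite{Wei} on Hilbert spaces $X$ and $X_c$, with inputs and outputs in $\C^\nu$. The trajectories of $\Sigma$ are
\[
x(t)=S(t)x(0)+\Phi_tu,\qquad y=\Psi x(0)+Fu,\qquad u\in L^2_{\rm loc},
\]
where $S$ is the semigroup generated by $A$. On finite time intervals $\Phi_t:L^2\to X$, $\Psi:X\to L^2$ and $F:L^2\to L^2$ are bounded, and $F$ is causal and shift-invariant. For $x\in D(A)$ we have $\Psi x=CS(\cdot)x$ and $(\Psi x)'=\Psi Ax$. The corresponding objects for $\Sigma_c$ have the subscript $c$, and $P_c$ is its transfer function. Both systems are assumed to be \emph{impedance passive}. For $\Sigma$ this means that
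\begin{equation}\label{eq:pass}
\|x(t)\|^2-\|x(0)\|^2\le2\re\int_0^t\langle u(s),y(s)\rangle\,ds,
\end{equation}
and we call $\Sigma$ \emph{lossless} if equality always holds. In Sections~\ref{sec:Abs}--\ref{sec:Con} we also assume the following.
\begin{itemize}
\item[(A1)] $A$ is skew-adjoint with compact resolvent, and the feedback $u=-y$ stabilises $\Sigma$ exponentially.
\item[(A2)] $S_c$ is exponentially stable, $D_c=0$, and for some $\alpha>0$ we have $\|\re P_c(is)\|\lesssim(1+|s|)^{-\alpha}$ for $s\in\R$.
\end{itemize}

Since $P_c$ is bounded and analytic in a half-plane containing $i\R$, its real part is the Poisson integral of $\re P_c(is)\ge0$. Hence
\begin{equation}\label{eq:rep}
P_c(\lambda)=\frac1\pi\int_\R\frac{\re P_c(is)}{\lambda-is}\,ds,\qquad\re\lambda>0,
\end{equation}
because the two sides differ by a constant and both vanish as $\lambda\to+\infty$. H\"older's inequality shows that $P_c(\lambda)\to0$ uniformly as $\re\lambda\to\infty$.

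A \emph{gain} is a locally bounded measurable function $\sigma:[0,\infty)\to\R$. The state of the closed loop~\eqref{eq:PPI} is $z=(x,x_c)\in Z=X\times X_c$. For a constant gain $a$ we denote the closed-loop semigroup by $S_{[a]}$ and its generator by $A_{[a]}$. Thus $A_{[0]}=\operatorname{diag}(A,A_c)$, and $A_e=A_{[1]}$ is the generator studied in~\cite{Pau}. The elements of $D(A_e)$ are the \emph{classical initial states}. We also put
\[
Z_*=\{(x,0)\mid x\in D(A),\ Cx=0\},
\]
which is complete in the graph norm of $A$.

\begin{lemma}\label{lem:wp}
For every gain the closed loop defines an evolution family of contractions $U_\sigma(t,s)$ on $Z$. If $|\sigma|\le\bar\sigma$, the following hold with constants depending on $\sigma$ only through $\bar\sigma$.
\begin{itemize}
\item[(a)] $\|y\|_{L^2(t,t+1)}+\|y_c\|_{L^2(t,t+1)}\lesssim\|z(t)\|$.
\item[(b)] Let $\sigma$ be Lipschitz, equal to $a$ near $0$ and equal to $b$ near $t_1$. Then $U=U_\sigma(t_1,0)$ maps $D(A_{[a]})$ into $D(A_{[b]})$, and
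\[
\|A_{[b]}Uz\|\le\|A_{[a]}z\|+c(1+t_1)\|\sigma'\|_\infty\|z\|.
\]
\item[(c)] $Z_*\subset D(A_e)$, and $A_e(x,0)=(Ax,0)$ on $Z_*$.
\end{itemize}
\end{lemma}

\begin{proof}
The loop equations are equivalent to
\[
(I+F\sigma F_c\sigma)y=\Psi x(0)+F\sigma\Psi_cx_c(0),\qquad y_c=\Psi_cx_c(0)-F_c\sigma y.
\]
Equip $L^2(0,1)$ with the weight $e^{-\omega t}$. As $\omega\to\infty$ the norm of $F$ stays bounded and that of $F_c$ tends to zero. A Neumann series therefore gives a unique solution on $(0,1)$, which satisfies (a) and depends Lipschitz continuously on $\sigma\in L^\infty$. We continue from one unit interval to the next. Adding the two passivity inequalities gives contractivity.

For (b), extend $\sigma$ by $b$ beyond $t_1$. For small $h>0$ we have $S_{[b]}(h)U=U_{\sigma(\cdot+h)}(t_1,0)S_{[a]}(h)$. Telescoping over unit intervals gives
\[
\|(S_{[b]}(h)-I)Uz\|\le\|(S_{[a]}(h)-I)z\|+c(1+t_1)h\|\sigma'\|_\infty\|z\|.
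\]
In a Hilbert space, bounded difference quotients characterise the domain of the generator, so (b) follows.

For $z(0)=(x,0)\in Z_*$ we have $\|\Psi x\|_{L^2(0,h)}\le h\|\Psi Ax\|_{L^2(0,h)}=o(h)$. By causality $y$ and $y_c$ are also $o(h)$ in $L^2(0,h)$. Thus $z(h)=(S(h)x,0)+o(h)$, which proves (c).
\end{proof}

Let $(e_l)$ be an orthonormal basis of $X$ with $Ae_l=is_le_l$, and let $\Pi_N$ be the orthogonal projection onto the span of the $e_l$ with $|s_l|\le N$.

\begin{lemma}\label{lem:plant}
The system $\Sigma$ has the following properties.
\begin{itemize}
\item[(a)] With $\Psi$ regarded as a map into $L^2(0,t)$, we have $\Phi_t=S(t)\Psi^*$ and $A\Psi^*f=\Psi^*f'$ for $f\in H_0^1(0,t)$.
\item[(b)] There is $\tau_0>0$ such that $\|\Psi x\|_{L^2(t,t+\tau_0)}\gtrsim\|x\|$ for all $x$ and $t\ge0$.
\item[(c)] $\|Ce_l\|\asymp1$, and the number of indices $l$ with $s_l$ in an interval of length one is uniformly bounded.
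\end{itemize}
\end{lemma}

\begin{proof}
Since $S(t)$ is unitary, \eqref{eq:pass} contains no terms quadratic in $x(0)$. The linear terms must then cancel, which gives $\Phi_t=S(t)\Psi^*$. The second identity in (a) follows by integrating $\langle f,(\Psi x)'\rangle$ by parts.

Under the feedback $u=-y$ we have $x(t)=S(t)x(0)-\Phi_ty$ and $(I+F)y=\Psi x(0)$. Choose $\tau_0$ so that $\|x(\tau_0)\|\le\frac12\|x(0)\|$ for all $x(0)$. Since $\re F\ge0$ on $L^2(0,\tau_0)$, we get $\|x(0)\|\lesssim\|y\|\le\|\Psi x(0)\|$ on this interval. This proves (b), as $S$ is unitary.

The identity $\Psi e_l=e^{is_lt}Ce_l$ now gives $\|Ce_l\|\asymp1$. The maps $x\mapsto\int_0^1e^{-ist}(\Psi x)(t)\,dt\in\C^\nu$ have Hilbert--Schmidt norms bounded uniformly in $s$, and the image of $e_l$ has norm $\gtrsim1$ whenever $|s_l-s|\le1$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:load}
Let $\alpha>1$. Then $B_c\in\Lin(\C^\nu,X_c)$ and $C_c=B_c^*$. Moreover, there is $\omega_0>0$ such that $\|S_c(t)\|\lesssim e^{-2\omega_0t}$ and
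\begin{equation}\label{eq:Pdecay}
\|P_c(\lambda)\|\lesssim(1+|\lambda|)^{-1},\qquad-\omega_0\le\re\lambda\le0.
\end{equation}
\end{lemma}

\begin{proof}
Write $R(\mu)=R(\mu,A_c)$. Passivity applied to trajectories proportional to $e^{\mu t}$ gives
\begin{equation}\label{eq:RB}
\re\mu\,\|R(\mu)B_c\|^2\le\|P_c(\mu)\|,\qquad\re\mu>0.
\end{equation}
Since $\alpha>1$, formula~\eqref{eq:rep} gives $\|P_c(\mu)\|\lesssim1/|\mu|$ both for real $\mu>0$ and for $\re\mu=1$. Hence $\mu R(\mu)B_c$ stays bounded in $\Lin(\C^\nu,X_c)$ as $\mu\to+\infty$. It converges to $B_c$ in the extrapolation space, so $B_c$ is bounded. Passivity now reads $\re\langle A_cp+B_cu,p\rangle\le\re\langle u,C_cp\rangle$ for all $p\in D(A_c)$ and $u\in\C^\nu$, which forces $C_c=B_c^*$.

The system $(A_c^*,B_c,B_c^*,0)$ is also passive, so~\eqref{eq:RB} holds with $B_c^*R(\mu)$ in place of $R(\mu)B_c$. Choose $\omega_0$ by exponential stability. For $\mu=1+i\im\lambda$ the resolvent identity gives
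\[
P_c(\lambda)=P_c(\mu)+(\mu-\lambda)B_c^*R(\mu)\bigl[I+(\mu-\lambda)R(\lambda)\bigr]R(\mu)B_c,
\]
and~\eqref{eq:Pdecay} follows.
\end{proof}

\section{A Lower Bound for All Bounded Gains}\label{sec:Low}

A gain can move any one mode of $\Sigma$ to a frequency at which the load absorbs well, but it cannot do so for many orthogonal states at the same time. To quantify this, let
\[
r_\alpha(t)=\begin{cases}t^{-1/\alpha},&0<\alpha<1,\\(t\log t)^{-1},&\alpha=1,\\t^{-1},&\alpha>1.\end{cases}
\]

\begin{theorem}\label{thm:low}
Assume \textup{(A1)} and \textup{(A2)}, that $\Sigma$ is lossless, and that $\dim\ran\Pi_N\gtrsim N$ for large $N$. For every $\bar\sigma>0$ there is $c>0$ such that all gains with $|\sigma|\le\bar\sigma$ satisfy
\[
\|U_\sigma(t,0)\|_{\Lin(Z_*,Z)}\ge c\,r_\alpha(t),\qquad t\ge2.
\]
If in addition $\dim X_c<\infty$, the lower bound $c/t$ holds with one constant $c$ for all gains, bounded or not.
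\end{theorem}

\begin{proof}
Let $J\ge2$ be an integer. Since $C$ has rank at most $\nu$, there are orthonormal vectors $f_1,\dots,f_J\in\ran\Pi_N\cap\ker C$ with $N\lesssim J$. Thus $\|(f_j,0)\|_{Z_*}\lesssim J$. Let $z_j=(x_j,x_{c,j})$ be the solution starting from $(f_j,0)$, and let $u_j$ be the input of the load on $[0,t]$, extended by zero. Losslessness, \eqref{eq:PPI} and Plancherel's theorem give
\begin{equation}\label{eq:loss}
\begin{aligned}
1-\|x_j(t)\|^2&=2\re\langle u_j,F_cu_j\rangle\\
&=\frac1\pi\int_\R\langle\re P_c(is)\hat u_j(s),\hat u_j(s)\rangle\,ds\lesssim\|u_j\|_{H^{-\alpha/2}}^2.
\end{aligned}
\end{equation}

Let $u_{jl}$ be the restriction of $u_j$ to $[l,l+1)$, and let $\chi_l$ be the integer translates of a function in $C_c^\infty(\R)$ which equals one on $[0,1]$. The estimate $\sum_l\|\chi_l\varphi\|_{H^a}^2\lesssim\|\varphi\|_{H^a}^2$ is clear for integers $a\ge0$, and holds for all $a\ge0$ by interpolation. Since $\langle u_j,\varphi\rangle=\sum_l\langle u_{jl},\chi_l\varphi\rangle$, duality yields
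\begin{equation}\label{eq:loc}
\|u_j\|_{H^{-\alpha/2}}^2\lesssim\sum_{0\le l\le t}\|u_{jl}\|_{H^{-\alpha/2}}^2.
\end{equation}

Put $\mu_l(s)=\sum_j\|\hat u_{jl}(s)\|^2$. By Lemma~\ref{lem:wp}(a), $\hat u_{jl}(s)$ is the image of $f_j$ under a linear map $X\to\C^\nu$ which does not depend on $j$ and is bounded uniformly in $l$, $s$, $t$ and $\sigma$. Bessel's inequality gives $\mu_l(s)\lesssim1$, and Plancherel's theorem gives $\int\mu_l\lesssim J$. Splitting at $|s|=J$, we obtain
\[
\int_\R\frac{\mu_l(s)}{(1+|s|)^\alpha}\,ds\lesssim W(J)+\frac J{(1+J)^\alpha}\le2W(J),\qquad W(J)=\int_0^J\frac{ds}{(1+s)^\alpha}.
\]
Together with~\eqref{eq:loss} and~\eqref{eq:loc} this shows that
\[
\frac1J\sum_{j=1}^J\bigl(1-\|x_j(t)\|^2\bigr)\lesssim\frac{tW(J)}J.
\]
Take $J=\lceil L/r_\alpha(t)\rceil$, where $L$ is a large constant independent of $t$ and $\sigma$. The average is then at most $1/2$. Hence $\|z_j(t)\|^2\ge1/2$ for some $j$, and the first claim follows.

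If $\dim X_c<\infty$, then $C_c=B_c^*$ by passivity, and for any gain
\[
1-\|z_j(t)\|^2=-2\int_0^t\re\langle A_cx_{c,j}(s),x_{c,j}(s)\rangle\,ds.
\]
The map $x(0)\mapsto x_c(s)$ is a contraction of rank at most $\dim X_c$, so $\sum_j\|x_{c,j}(s)\|^2\le\dim X_c$. The total loss is therefore at most $2t\|A_c\|\dim X_c$, and we conclude as before with $J\asymp t$.
\end{proof}

\begin{remark}\label{rem:ub}
In the setting of Theorem~\ref{thm:low}, fix a bounded gain and a positive function $r(t)=o(r_\alpha(t))$. The uniform boundedness principle gives a single $z_0\in Z_*$ with $\limsup_{t\to\infty}\|U_\sigma(t,0)z_0\|/r(t)=\infty$. If $\dim X_c<\infty$, the same holds for every gain and every positive $r(t)=o(1/t)$.
\end{remark}

\section{Construction of the Gain}\label{sec:Con}

For $\alpha>1$ the lower bound is attained, and the load only needs to absorb at one frequency.

\begin{theorem}\label{thm:up}
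Assume \textup{(A1)} and \textup{(A2)} with $\alpha>1$, and that $\re P_c(is_*)$ is positive definite for some $s_*\in\R$. Then there is a gain $\sigma\in C^\infty([0,\infty);[-1,1])$, equal to $1$ near $t=0$, such that
\[
\|U_\sigma(t,0)\|_{\Lin(D(A_e),Z)}=O(t^{-1}),\qquad t\to\infty,
\]
and $\|U_\sigma(t,0)z_0\|=o(t^{-1})$ for every $z_0\in D(A_e)$.
\end{theorem}

The gain consists of blocks of noise with a small amplitude $\eps$ and with bandwidths $N=2^k$. On average, such noise damps every frequency up to $N/4$ at a rate comparable to $\eps^2/N$, so a block of length comparable to $N/\eps^2$ reduces all of them by a fixed factor. We show that for some realisation the true propagator differs from an averaged one by an operator which is both small and smoothing. The smoothing prevents the errors from accumulating over the blocks.

The hypotheses of Theorem~\ref{thm:up} are in force throughout this section. Unless stated otherwise, constants are independent of $\eps\in(0,1)$ and $N\ge1$.

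\subsection{A single block}

Fix $\tau>\tau_0$ with $\|S_c(\tau)\|\le1/4$, and fix $\chi\in C_c^\infty((0,\tau);[0,1])$ equal to one on an interval of length $\tau_0$. From now on $\Psi,\Psi_c,F,F_c$ and $\Phi_c=\Phi_{c,\tau}$ refer to the interval $(0,\tau)$. By Lemma~\ref{lem:load}, $F_c$ is convolution with the bounded kernel $h_c(t)=B_c^*S_c(t)B_c\mathbf 1_{t\ge0}$.

Fix a real even Schwartz function $\psi$ such that $\sum_{l\in\mathbb Z}|\psi(t-l)|\le1$ for all $t$, and $\hat\psi$ is supported in $[-1,1]$ and equals a positive constant on $[-\frac12,\frac12]$. With independent uniform signs $\theta_l=\pm1$, let
\[
\zeta(t)=\sum_{l\in\mathbb Z}\theta_l\psi(Nt-l).
\]
Then $\zeta$ is smooth, $|\zeta|\le1$, $|\zeta'|\lesssim N$, $|\zeta''|\lesssim N^2$, and $\hat\zeta$ is supported in $[-N,N]$. Poisson summation gives
\begin{equation}\label{eq:cov}
\E\,\zeta(t)\zeta(s)=(\psi*\psi)(N(t-s)).
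\end{equation}

Let $K$ be convolution on $\R$ with $h_N(t)=N(\psi*\psi)(Nt)h_c(t)$, and define
\[
H=\Psi^*\chi K\chi\Psi,\qquad\gamma=\eps^2/N.
\]
By~\eqref{eq:cov}, the gain $\sigma=\eps\chi\zeta$ satisfies
\begin{equation}\label{eq:mean}
\E\langle F_c\sigma\Psi x,\sigma\Psi g\rangle=\gamma\langle Hx,g\rangle,\qquad x,g\in X.
\end{equation}
We have $\|h_N\|_{L^1}\lesssim1$ and
\[
\hat h_N(s)=\frac1{2\pi}\int_\R\hat\psi\Bigl(\frac{s-s'}N\Bigr)^2P_c(is')\,ds'.
\]
Thus $\re\hat h_N\ge0$, $\re H\ge0$ and $\|H\|\lesssim1$. Using~\eqref{eq:Pdecay} for $|s|\ge2N$ we also get
\begin{equation}\label{eq:Ksm}
(1+|s|)\|\hat h_N(s)\|\lesssim N,\qquad s\in\R.
\end{equation}
For large $N$ and $|s|\le N/4$, a neighbourhood of $s'=s_*$ contributes at least $cI$ to $\re\hat h_N(s)$. Therefore $\re\hat h_N(s)\ge c(1-16s^2/N^2)I$ for all $s$. Since $\|\chi\Psi x\|\gtrsim\|x\|$ and $\|(\chi\Psi x)'\|\lesssim\|x\|+\|Ax\|$, it follows that for large $N$
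\begin{equation}\label{eq:coer}
\re\langle Hx,x\rangle\ge c_1\|x\|^2-c_2N^{-2}\|Ax\|^2,\qquad x\in D(A).
\end{equation}

Fix $\kappa\ge1$ with $e^{-c_1\kappa}\le1/32$ and put $n=\lceil\kappa/\gamma\rceil$, so that $n\gamma\asymp1$. A \emph{block} is the gain on $[0,n\tau]$ obtained by concatenating $\sigma_j=\eps\chi\zeta_j$, $0\le j<n$, where the $\zeta_j$ are independent copies of $\zeta$. Start the closed loop from $(x_0,0)$. Let $(x_j,p_j)$ be the state at time $j\tau$, and let $y_j$ and $y_{c,j}$ be the outputs on $(j\tau,(j+1)\tau)$, translated to $(0,\tau)$. By Lemma~\ref{lem:plant}(a),
\begin{equation}\label{eq:step}
\begin{aligned}
x_{j+1}&=S(\tau)(x_j+\Psi^*\sigma_jy_{c,j}),&y_j&=\Psi x_j+F\sigma_jy_{c,j},\\
p_{j+1}&=S_c(\tau)p_j-\Phi_c\sigma_jy_j,&y_{c,j}&=\Psi_cp_j-F_c\sigma_jy_j.
\end{aligned}
\end{equation}
We compare the contraction $G:x_0\mapsto x_n$ with the deterministic contraction
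\[
M=M_0^n,\qquad M_0=S(\tau)e^{-\gamma H},
\]
in the norms $\|x\|_r=\|(I+|A|/N)^rx\|$.

\begin{lemma}\label{lem:M}
For all $N$ above a threshold independent of $\eps$, and all $x$ for which the right-hand sides are finite,
\begin{align}
\|Mx\|&\le\tfrac18\|x\|+c_3N^{-2}\|A^2x\|,\label{eq:M1}\\
\|A^2Mx\|&\le\|A^2x\|+c_3(\|Ax\|+\|x\|),\label{eq:M2}\\
\|(M-S(n\tau))x\|_2&\lesssim\|x\|_1.\label{eq:M3}
\end{align}
\end{lemma}

\begin{proof}
Since $K$ commutes with translations, for small $|t|$ the operator $H(t)=S(t)HS(-t)$ is obtained from $H$ by replacing $\chi$ with $\chi(\cdot+t)$. Hence $H(\cdot)$ is $C^2$ in norm with uniformly bounded derivatives, and $\re H(t)\ge0$.

Let $V=e^{-\gamma'H}M_0^j$, where $0\le\gamma'\le\gamma$ and $0\le j\le n$. Then $V(t)=S(t)VS(-t)$ is obtained from $V$ by replacing $H$ with $H(t)$. Duhamel's formula and $n\gamma\lesssim1$ give $\|V'(0)\|+\|V''(0)\|\lesssim1$. Differentiating $S(t)Vx=V(t)S(t)x$, we find
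\[
AVx=VAx+V'(0)x,\qquad A^2Vx=VA^2x+2V'(0)Ax+V''(0)x.
\]
This proves~\eqref{eq:M2} and the bound $\|AVx\|\lesssim\|Ax\|+\|x\|$.

The function $f(j\gamma+\gamma')=\|e^{-\gamma'H}M_0^jx\|^2$ is continuous and piecewise $C^1$ on $[0,n\gamma]$. By~\eqref{eq:coer} it satisfies $f'\le-2c_1f+cN^{-2}(\|Ax\|+\|x\|)^2$. Hence
\[
\|Mx\|\le\tfrac1{32}\|x\|+cN^{-1}(\|Ax\|+\|x\|),
\]
and~\eqref{eq:M1} follows from $\|Ax\|^2\le\|x\|\|A^2x\|$.

Finally, $A^2Hx=\Psi^*(\chi K\chi\Psi x)''$ by Lemma~\ref{lem:plant}(a), so~\eqref{eq:Ksm} gives $\|Hx\|_2\lesssim\|x\|_1$. Since $\|Vx\|_1\lesssim\|x\|_1$, the identity
\[
M-S(n\tau)=-\sum_{j<n}S((n-j)\tau)\int_0^\gamma He^{-\gamma'H}M_0^j\,d\gamma'
\]
proves~\eqref{eq:M3}.
\end{proof}

The true propagator has the same smoothing property.

\begin{lemma}\label{lem:G}
For every choice of the signs, $\|(G-S(n\tau))x\|_2\lesssim\|x\|_1$ for $x\in D(A)$.
\end{lemma}

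\begin{proof}
We first show that
\begin{equation}\label{eq:high}
\|A^2(I-\Pi_{3N})\Psi^*(\zeta f)\|\lesssim\|f\|_{H^2},\qquad f\in H_0^2(0,\tau).
\end{equation}
We have $\langle\Psi^*(\zeta f),e_l\rangle=\langle\widehat{\zeta f}(s_l),Ce_l\rangle$. By Lemma~\ref{lem:plant}(c) and the Sobolev inequality on the intervals $[s_l-1,s_l+1]$, the square of the left-hand side of~\eqref{eq:high} is at most a constant times
\[
\int_{|s|>2N}s^4\bigl(\|\widehat{\zeta f}(s)\|^2+\|\widehat{\zeta\,tf}(s)\|^2\bigr)\,ds.
\]
Let $f_>$ be the part of $f$ with frequencies $|s|>N$. Then $\widehat{\zeta f}=\widehat{\zeta f_>}$ for $|s|>2N$, and
\[
\|(\zeta f_>)''\|\lesssim N^2\|f_>\|+N\|f_>'\|+\|f_>''\|\lesssim\|f''\|.
\]
The same applies to $tf$, and~\eqref{eq:high} follows.

Next, \eqref{eq:Pdecay} gives $\|e^{\omega_0t}(h_c*f)\|_{H^{r+1}(\R)}\lesssim\|f\|_{H^r}$ for $r=0,1$ and $f$ compactly supported in $(0,\tau)$. The load starts at rest, so summing the exponentially decaying contributions of the steps yields
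\begin{equation}\label{eq:mem}
\|y_{c,j}\|_{H^{r+1}}\lesssim\max_{i\le j}\|\sigma_iy_i\|_{H^r},\qquad r=0,1.
\end{equation}

Let $x_0\in D(A)$. Lemma~\ref{lem:wp}(a) gives $\|y_j\|\lesssim\|x_0\|$, and then~\eqref{eq:mem} with $r=0$ gives $\|\sigma_jy_{c,j}\|_{H^1}\lesssim N\|x_0\|$. By~\eqref{eq:step} and Lemma~\ref{lem:plant}(a) all $x_j$ lie in $D(A)$, so $\mu=\max_{j\le n}\|x_j\|_1$ is finite. Since $y_j'=\Psi Ax_j+F(\sigma_jy_{c,j})'$, we have $\|y_j'\|\lesssim N\mu$, and thus $\|\sigma_jy_j\|_{H^1}\lesssim\eps N\mu$. Now~\eqref{eq:mem} with $r=1$ gives $\|\chi y_{c,j}\|_{H^2}\lesssim\eps N\mu$.

Consider
\[
\tilde x_j=x_j-S(j\tau)x_0=\eps\sum_{i<j}S((j-i)\tau)\Psi^*(\zeta_i\chi y_{c,i}).
\]
By~\eqref{eq:high}, $\|A^2(I-\Pi_{3N})\tilde x_j\|\lesssim n\eps^2N\mu\lesssim N^2\mu$. Also $\|\tilde x_j\|\le2\|x_0\|$, and therefore $\|\tilde x_j\|_2\lesssim\mu$. The inequality $\|\tilde x_j\|_1^2\le\|\tilde x_j\|\|\tilde x_j\|_2$ now shows that $\mu\le\|x_0\|_1+c(\|x_0\|\mu)^{1/2}$. Hence $\mu\lesssim\|x_0\|_1$, and the case $j=n$ is the claim.
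\end{proof}

\begin{proposition}\label{prp:block}
For all sufficiently small $\eps$ and all $N$ as in Lemma~\textup{\ref{lem:M}}, the signs can be chosen so that
\[
\|(G-M)x\|_{3/2}\lesssim\eps^{1/8}\|x\|_1,\qquad x\in D(A).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Moment bounds.} For $f\in L^2(0,\tau)$ write $\eps\chi\zeta f=\sum_l\theta_lf_l$ with $f_l=\eps\chi\psi(N\cdot-l)f$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
\sum_l\|f_l\|_{L^1}^2\le\frac{\eps^2\|\psi\|_{L^1}}N\sum_l\int|\psi(Nt-l)|\,\|f(t)\|^2dt\lesssim\gamma\|f\|_{L^2}^2.
\end{equation}
Let $Q$ be a bounded sesquilinear form on $L^1(0,\tau;\C^\nu)$, and consider
\[
Y=Q(\eps\chi\zeta f,\eps\chi\zeta g)=\sum_{l,l'}\theta_l\theta_{l'}Q(f_l,g_{l'}).
\]
The series converges absolutely. Treating the diagonal and off-diagonal terms separately, we get $\|Y\|_{L^2(\mathbb P)}\lesssim\gamma\|Q\|\|f\|_{L^2}\|g\|_{L^2}$ from~\eqref{eq:l1}. Bonami's inequality~\cite[Thm.~9.21]{OD} states that a real polynomial of degree at most two in independent uniform signs has $L^q$-norm at most $q-1$ times its $L^2$-norm, for $q\ge2$. Consequently
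\begin{equation}\label{eq:mom}
\|Y\|_{L^q(\mathbb P)}\lesssim q\gamma\|Q\|\|f\|_{L^2}\|g\|_{L^2},\qquad q\ge2.
\end{equation}

\emph{Step 2: One matrix element.} Fix unit vectors $x_0,g\in X$. We claim that
\begin{equation}\label{eq:one}
|\langle(G-M)x_0,g\rangle|\lesssim\eps^{1/2}\quad\text{with probability }1-O(e^{-cN/\eps}).
\end{equation}
Let $g_j=(M_0^{n-1-j}S(\tau))^*g$ and define
\begin{align*}
a_j&=\|F_c\sigma_j\Psi x_j\|^2+\|\Phi_c\sigma_j\Psi x_j\|^2+\|F_c^*\sigma_j\Psi g_j\|^2,\\
b_j&=\gamma\langle Hx_j,g_j\rangle-\langle F_c\sigma_j\Psi x_j,\sigma_j\Psi g_j\rangle,\\
d_j&=\langle\Psi_cp_j,\sigma_j\Psi g_j\rangle.
\end{align*}
We have $\|x_j\|,\|g_j\|\le1$ and $I-e^{-\gamma H}=\gamma H+O(\gamma^2)$. Inserting~\eqref{eq:step} into $x_n-Mx_0=\sum_{j<n}M_0^{n-1-j}(x_{j+1}-M_0x_j)$ gives
\begin{equation}\label{eq:tele}
\langle(G-M)x_0,g\rangle=\sum_{j<n}\Bigl(b_j+d_j-\langle\sigma_jF\sigma_jy_{c,j},F_c^*\sigma_j\Psi g_j\rangle\Bigr)+O(\gamma).
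\end{equation}

Let $\E_j$ denote conditional expectation given $\zeta_0,\dots,\zeta_{j-1}$. These variables determine $x_j$ and $p_j$. The operators $F_c$, $F_c^*$ and $\Phi_c$ are bounded from $L^1$ to their Hilbert target spaces, so~\eqref{eq:mom} applies conditionally to $a_j$ and $b_j$. In particular $\E_ja_j\lesssim\gamma$, and $\E_jb_j=0$ by~\eqref{eq:mean}. Let $Y_j$ be one of $a_j-\E_ja_j$, $\re b_j$ and $\im b_j$. Expanding the exponential and using~\eqref{eq:mom} gives $\E_je^{\lambda Y_j}\le e^{c\lambda^2\gamma^2}$ whenever $|\lambda|\gamma$ is sufficiently small. We apply Markov's inequality to $e^{\lambda\sum Y_j}$, with $|\lambda|$ a small multiple of $\eps^{1/2}/\gamma$. Since $n\gamma\asymp1$ and $\eps/\gamma=N/\eps$, this yields
\[
\mathbb P\Bigl(\Bigl|\sum_{j<n}Y_j\Bigr|>\eps^{1/2}\Bigr)\le2e^{-cN/\eps}.
\]
Thus, outside an event of probability $O(e^{-cN/\eps})$,
\begin{equation}\label{eq:good}
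\sum_{j<n}a_j\lesssim1,\qquad\Bigl|\sum_{j<n}b_j\Bigr|\le2\eps^{1/2}.
\end{equation}

For small $\eps$, the equations~\eqref{eq:step} and $|\sigma_j|\le\eps$ imply
\begin{align*}
\|y_{c,j}\|&\lesssim\|p_j\|+a_j^{1/2},\\
\|p_{j+1}\|&\le\tfrac14\|p_j\|+a_j^{1/2}+c\eps^2\|y_{c,j}\|\le\tfrac12\|p_j\|+2a_j^{1/2}.
\end{align*}
As $p_0=0$, on the event~\eqref{eq:good} we have $\sum_{j<n}\|p_j\|^2\le c_4$ and $\sum_{j<n}\|y_{c,j}\|^2\lesssim1$. The third terms in~\eqref{eq:tele} then contribute at most $c\eps^2\sum_j\|y_{c,j}\|a_j^{1/2}\lesssim\eps^2$.

The variable $d_j$ is linear in the signs of $\zeta_j$. By~\eqref{eq:l1} and $\|\Psi_cp_j\|_{L^\infty}\lesssim\|p_j\|$, the squared moduli of its coefficients sum to at most $c_5\gamma\|p_j\|^2$. Successive conditioning gives
\[
\E\exp\Bigl(\lambda\sum_{j<n}\re d_j-\tfrac12c_5\lambda^2\gamma\sum_{j<n}\|p_j\|^2\Bigr)\le1,\qquad\lambda\in\R,
\]
and likewise for $\im d_j$. Taking $|\lambda|=\eps^{1/2}/(c_4c_5\gamma)$, we see that the event on which both $\sum\|p_j\|^2\le c_4$ and $|\sum d_j|>2\eps^{1/2}$ has probability $O(e^{-cN/\eps})$. This proves~\eqref{eq:one}.

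\emph{Step 3: The operator norm.} Put $\Delta=G-M$, $L=\eps^{-1/2}$ and $\Pi=\Pi_{LN}$. By Lemma~\ref{lem:plant}(c), $\dim\ran\Pi\lesssim LN$. The unit sphere of $\ran\Pi$ therefore has a $\frac14$-net with $e^{O(LN)}$ points, and $\|\Pi\Delta\Pi\|$ is at most twice the maximum of $|\langle\Delta x_0,g\rangle|$ over pairs of net points. For small $\eps$ we have $L\ll1/\eps$, so~\eqref{eq:one} and a union bound provide signs for which $\|\Pi\Delta\Pi\|\lesssim\eps^{1/2}$.

We also have $\|\Delta\|\le2$, and $\|\Delta x\|_2\lesssim\|x\|_1$ by~\eqref{eq:M3} and Lemma~\ref{lem:G}. Hence
\begin{align*}
\|\Delta x\|&\le\|\Pi\Delta\Pi x\|+2\|(I-\Pi)x\|+\|(I-\Pi)\Delta x\|\\
&\lesssim(\eps^{1/2}+L^{-1}+L^{-2})\|x\|_1\lesssim\eps^{1/2}\|x\|_1.
\end{align*}
The claim follows from $\|\Delta x\|_{3/2}\le\|\Delta x\|^{1/4}\|\Delta x\|_2^{3/4}$.
\end{proof}

\subsection{Joining the blocks}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:up}}]
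On $[0,1]$ let $\sigma$ decrease smoothly from $1$ to $0$ and be constant near both endpoints. By Lemma~\ref{lem:wp}(b), $U_\sigma(1,0)$ is bounded from $D(A_e)$ to $Z_1=D(A)\times D(A_c)$.

After time $1$ the gain consists of consecutive \emph{stages} $k=k_0,k_0+1,\dots$, where $\eps$ and $k_0$ will be chosen below. Put $N_k=2^k$. Stage $k$ consists of a pause $\sigma=0$ of length $N_k$, the block from Proposition~\ref{prp:block} with $N=N_k$, and a second pause of length $N_k$. The resulting gain is smooth. Let $z^k=(x^k,p^k)$ be the state at the start of stage $k$, and write $\|\cdot\|_{r,k}$ for $\|\cdot\|_r$ with $N=N_k$.

By Lemma~\ref{lem:wp}(b), the propagator of the block has norm $\lesssim N_k^2/\eps$ on $Z_1$. Each pause multiplies the state of the load by $S_c(N_k)$. Therefore
\begin{equation}\label{eq:rec}
z^{k+1}=(M_kx^k+\Delta_kx^k,0)+E_kz^k,\qquad\|E_k\|_{\Lin(Z_1)}\lesssim\eps^{-1}N_k^2e^{-\omega_0N_k},
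\end{equation}
where $M_k=S(N_k)MS(N_k)$ and $\Delta_k=S(N_k)(G-M)S(N_k)$. As $S$ is unitary and commutes with $A$, the operator $M_k$ satisfies~\eqref{eq:M1} and~\eqref{eq:M2}, and $\Delta_k$ satisfies the estimate of Proposition~\ref{prp:block}.

Let $M_{l,k}=M_{l-1}\cdots M_k$, with $M_{k,k}=I$. We claim that
\begin{equation}\label{eq:prod}
\|M_{l,k}x\|_{r,l}\lesssim2^{-r(l-k)}\|x\|_{r,k},\qquad0\le r\le2.
\end{equation}
To see this, use the norms
\[
|x|_k=\max\Bigl\{\|A^2x\|,\frac{N_k^2}{8c_3}\|x\|\Bigr\}\asymp N_k^2\|x\|_{2,k}.
\]
By~\eqref{eq:M1}, $N_{k+1}^2\|M_kx\|/(8c_3)\le|x|_k$. By~\eqref{eq:M2} and $\|Ax\|+\|x\|\lesssim|x|_k/N_k$, we have $\|A^2M_kx\|\le(1+c/N_k)|x|_k$. Thus $|M_kx|_{k+1}\le(1+c/N_k)|x|_k$. The product of these factors converges, which proves~\eqref{eq:prod} for $r=2$. The case $r=0$ is contractivity, and the remaining cases follow by interpolation.

Put $q_k=N_k(\|x^k\|_{1,k}+\|p^k\|_{D(A_c)})$, so that $\|z^k\|\le q_k/N_k$ and $\|z^k\|_{Z_1}\lesssim q_k$. We iterate~\eqref{eq:rec} from any $k_1\ge k_0$. To the terms containing $\Delta_k$ we apply~\eqref{eq:prod} with $r=3/2$, which gives
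\[
N_l\|M_{l,k+1}\Delta_kx^k\|_{1,l}\lesssim N_l2^{-3(l-k)/2}\|\Delta_kx^k\|_{3/2,k}\lesssim\eps^{1/8}2^{-(l-k)/2}q_k.
\]
To the terms containing $E_k$ we apply~\eqref{eq:prod} with $r=1$. For $l>k_1$ the result is
\begin{equation}\label{eq:q}
q_l\le N_l\|M_{l,k_1}x^{k_1}\|_{1,l}+c\sum_{k=k_1}^{l-1}\bigl(\eps^{1/8}2^{-(l-k)/2}+N_k\|E_k\|_{\Lin(Z_1)}\bigr)q_k,
\end{equation}
where $c$ is independent of $\eps$ and $k_0$. Choose first $\eps$ small and then $k_0$ large, so that the coefficients of the $q_k$ in~\eqref{eq:q} sum to at most $1/2$ for every $l$. From now on constants may depend on these choices.

By~\eqref{eq:prod}, the first term in~\eqref{eq:q} is $\lesssim q_{k_1}$. Taking $k_1=k_0$ gives $\sup_lq_l\lesssim q_{k_0}\lesssim\|z_0\|_{D(A_e)}$. For fixed $k_1$ the first term also tends to zero as $l\to\infty$. This follows from~\eqref{eq:prod} with $r=2$ if $x^{k_1}\in D(A^2)$, and in general from the density of $D(A^2)$ in $D(A)$. Hence $\limsup_lq_l\le\frac12\sup_{k\ge k_1}q_k$ for every $k_1$, and so $q_l\to0$.

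Finally, every time $t$ in stage $k$ satisfies $t\lesssim N_k$. By contractivity $t\|z(t)\|\lesssim N_k\|z^k\|\le q_k$, which proves both assertions.
\end{proof}

We can now compare with the constant gain. Under (A1) and (A2), the additional condition
\begin{equation}\label{eq:Plow}
\re P_c(is)\ge\eta_0(1+|s|)^{-\alpha}I,\qquad s\in\R,
\end{equation}
with $\eta_0>0$ implies $\|S_{[1]}(t)z_0\|=o(t^{-1/\alpha})$ for all $z_0\in D(A_e)$. This is~\cite[Prop.~2.1]{Pau}, where the exponent is misprinted as $-\alpha$.

\begin{corollary}\label{cor:opt}
Assume the hypotheses of Theorem~\textup{\ref{thm:low}} and~\eqref{eq:Plow}. If $\alpha\ne1$, the best order of decay of $\|U_\sigma(t,0)\|_{\Lin(D(A_e),Z)}$ among bounded gains is $t^{-\max\{1,1/\alpha\}}$, and it is attained. If $\alpha=1$, the order $t^{-1}$ is attained and no bounded gain gives a better order than $(t\log t)^{-1}$.
\end{corollary}

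\begin{proof}
The lower bounds follow from Theorem~\ref{thm:low} and Lemma~\ref{lem:wp}(c). For $\alpha\le1$ take $\sigma\equiv1$ and use the uniform boundedness principle. For $\alpha>1$ use Theorem~\ref{thm:up}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:up} does not require~\eqref{eq:Plow}. For example, if $\nu=1$ and $P_c(is_l)=0$ for some $l$, then $is_l$ is an eigenvalue of every $A_{[a]}$. No constant gain then makes the loop strongly stable, but the theorem still applies provided $\alpha>1$ and $P_c\not\equiv0$.
\end{remark}

\section{The Wave-Heat System with a Modulated Coupling}\label{sec:WH}

In~\eqref{eq:WH} we take $x=(\rho v_t,v_\xi)$ with the energy norm, $x_c=w\in L^2(0,1)$, and
\[
u=v_t(0,\cdot),\quad y=T(0)v_\xi(0,\cdot),\quad u_c=-w_\xi(0,\cdot),\quad y_c=w(0,\cdot).
\]
The interface conditions become~\eqref{eq:PPI}, and solutions are understood in the sense of Lemma~\ref{lem:wp}. The energy is
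\[
E(t)=\tfrac12\|z(t)\|^2=\frac12\int_{-1}^0\bigl(\rho|v_t|^2+T|v_\xi|^2\bigr)d\xi+\frac12\int_0^1|w|^2d\xi.
\]
It is verified in~\cite[Sec.~3]{Pau} that both components are regular and impedance passive, that the string is lossless and satisfies (A1), and that $D_c=0$ and $P_c(\lambda)=\tanh(\sqrt\lambda)/\sqrt\lambda$. The heat semigroup is exponentially stable, so (A2) holds with $\alpha=1/2$. The numbers $s_l^2$ are the eigenvalues of $-\rho^{-1}\partial_\xi T\partial_\xi$ with mixed boundary conditions. Comparison with constant coefficients by the min--max principle gives $\dim\ran\Pi_N\gtrsim N$ for large $N$.

The space $Z_*$ consists of the states with $w=0$, $v_t,v_\xi\in H^1(-1,0)$ and $v_\xi(-1)=v_t(0)=v_\xi(0)=0$. Its norm is equivalent to $\|v_t\|_{H^1}+\|v_\xi\|_{H^1}$. Such states satisfy the boundary conditions for every value of the gain.

\begin{proposition}\label{prp:WH}
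For every $\bar\sigma>0$ there is $c>0$ such that, for every gain with $|\sigma|\le\bar\sigma$, the solutions of~\eqref{eq:WH} satisfy
\[
\sup_{\|z(0)\|_{Z_*}\le1}E(t)\ge c\,t^{-4},\qquad t\ge2.
\]
For every bounded gain and every positive $r(t)=o(t^{-4})$ there is a classical initial state with $\limsup_{t\to\infty}E(t)/r(t)=\infty$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:low} and Remark~\ref{rem:ub} with $r_{1/2}(t)=t^{-2}$.
\end{proof}

\section{Wave Equation with a Modulated Acoustic Boundary Condition}\label{sec:ABC}

In~\eqref{eq:ABC} the string has input $u=T(1)v_\xi(1,\cdot)$ and output $y=v_t(1,\cdot)$. It is regular and lossless and satisfies (A1) by~\cite[Sec.~4]{Pau}, and its eigenvalues are counted as in Section~\ref{sec:WH}. The load is
\[
m\delta_{tt}=-d\delta_t-k\delta+\beta u_c,\qquad y_c=T(1)\delta_t,
\]
with $x_c=(\delta,\delta_t)$ and $\|x_c\|^2=T(1)\beta^{-1}(k|\delta|^2+m|\delta_t|^2)$. It is exponentially stable, and it is impedance passive because
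\[
\frac12\frac d{dt}\|x_c\|^2=\re(u_c\overline{y_c})-\frac{T(1)d}\beta|\delta_t|^2.
\]
We have $D_c=0$ and
\[
P_c(\lambda)=\frac{T(1)\beta\lambda}{m\lambda^2+d\lambda+k},\qquad\re P_c(is)=\frac{T(1)\beta ds^2}{(k-ms^2)^2+d^2s^2}.
\]
Thus (A2) holds with $\alpha=2$, and $\re P_c(is)>0$ for $s\ne0$. The energy is
\[
E(t)=\frac12\int_0^1\bigl(\rho|v_t|^2+T|v_\xi|^2\bigr)d\xi+\frac{T(1)}{2\beta}\bigl(k|\delta|^2+m|\delta_t|^2\bigr).
\]

\begin{proposition}\label{prp:ABC}
The optimal energy decay rate of~\eqref{eq:ABC} over all gains is $t^{-2}$, in the following sense.
\begin{itemize}
\item[(a)] There is $\sigma\in C^\infty([0,\infty);[-1,1])$ with $\sigma(0)=1$ such that $E(t)=o(t^{-2})$ for all initial data
\[
v(\cdot,0)\in H^2(0,1),\quad v_t(\cdot,0)\in H^1(0,1),\quad\delta(0),\delta_t(0)\in\C
\]
with $v_t(0,0)=0$ and $v_\xi(1,0)=\delta_t(0)$. Moreover, $E(t)\lesssim t^{-2}\|z(0)\|_{D(A_e)}^2$.
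\item[(b)] There is $c>0$ such that every locally bounded measurable gain satisfies
\[
\sup_{\|z(0)\|_{Z_*}\le1}E(t)\ge c\,t^{-2},\qquad t\ge2.
\]
For each such gain and each positive $r(t)=o(t^{-2})$ there is a classical initial state with $\limsup_{t\to\infty}E(t)/r(t)=\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
The data in (a) belong to $D(A_e)$ by~\cite[Sec.~4]{Pau}, so (a) follows from Theorem~\ref{thm:up}. Since $\dim X_c=2$, part (b) follows from the last assertion of Theorem~\ref{thm:low} and from Remark~\ref{rem:ub}.
\end{proof}

\begin{remark}
The rate in (a) is due to the modulation and cannot be reached by a finer analysis of the original system. Take $\rho=T=m=1$ and a constant gain $a$. The nonzero roots of $\coth\lambda=-a^2P_c(\lambda)$ are eigenvalues of $A_{[a]}$. Since $P_c(\lambda)=\beta/\lambda+O(\lambda^{-2})$, Rouch\'e's theorem gives eigenvalues $\lambda_l=is_l+ia^2\beta/s_l+O(l^{-2})$, where $s_l=(l+\frac12)\pi$. An eigenvector with $l\asymp\sqrt t$, normalised in $D(A_{[a]})$, still has energy $\gtrsim t^{-1}$ at time $t$. Spectral arguments of this type underlie the optimality results in~\cite{Weh,AN}.
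\end{remark}

\end{document}
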